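# Decoding Typical Reed–Solomon Codewords from Insertions/Deletions via Affine Rigidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which Reed–Solomon (RS) codes of constant rate are reliable on random insertion/deletion channels. The answer depends on one number $\Delta$: half the edit distance of the *two-dimensional* RS code with the same evaluation vector. Suppose that a uniformly random codeword of an arbitrary $[n,k]_q$ RS code is sent a fixed number of times through the deletion channel or the Davey–MacKay channel, with positive deletion probability. At every constant rate below the large-alphabet capacity, the optimal error probability decays exponentially in $\Delta$ and no faster, so it vanishes if and only if $\Delta\to\infty$. Lists of size $L\le n$ give error probability $O(e^{-cL})$ for every evaluation vector.

For adversarial errors and constant rate, all but a $2^{-n}$ fraction of the codewords lie at edit distance $2\min\{\Delta,n-k\}\pm O(1+n/\log q)$ from their nearest neighbor. Hence some explicit full-length RS codes approach the Singleton bound, rather than the half-Singleton bound, once an exponentially small fraction of their codewords is discarded. The main tool is a rigidity statement for two RS codes with a large intersection. The results are information-theoretic in general. We give a polynomial-time decoder for the random channels when the evaluation points lie in a subfield over which $\mathbb F_q$ has degree at least $Cn$.

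## I. Introduction

An insertion or a deletion (an *insdel*) shifts all later symbols of a word, so the receiver no longer knows which coordinate it is reading. Over large alphabets, nonlinear codes pay almost nothing for this. Synchronization strings give rate $1-\delta-\varepsilon$ against $\delta n$ insdels [3]. Linear codes pay a factor of two. Above rate $1/2$ they cannot correct a single deletion [4], and the *half-Singleton bound* limits an $[n,k]$ code of rate at most $1/2$ to $n-2k+1$ insdels [5].

Suitable RS codes attain this bound [6], and random ones approach it over fields of linear size [7]. Decoders in this range are studied in [11]. The order of the evaluation points matters, and its effect is best understood in dimension two [8]–[10]. List decoding can pass the half-Singleton bound [13], [14], but a linear code with worst-case list size $L$ over a field with $q\geq 3$ still has rate at most $\frac{L}{L+1}(1-\delta)+o(1)$ [12].

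Much less is known about random insdels. Banerjee, Con, Wachter-Zeh and Yaakobi [1] reduced decoding on the deletion channel and on the Davey–MacKay channel [2] to list recovery with input lists of size $n^{0.501}$. This efficiently list decodes every RS code of dimension $O(n^{0.499})$. The recent algorithms that list decode and list recover RS codes up to capacity [15], [16] take input lists of constant size, so they do not supply what the reduction needs. At constant rate, [1] reports simulations with one or several received sequences, using a randomly permuted evaluation vector because such vectors behave well against adversarial errors.

This leaves a basic question. *Which evaluation vectors make an RS code reliable on these channels, and up to what rate?* To our knowledge, the available guarantees stop below dimension $\sqrt n$ for arbitrary evaluation vectors. For well-chosen vectors, the unique-decoding guarantees stop at half the capacity of the deletion channel.

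In this paper we answer the question for a uniformly random message. An RS code has one obvious source of confusion: if an affine map $\sigma$ sends the evaluation vector close to itself in edit distance, then the codewords of $f$ and $f\circ\sigma$ are close for every $f$. We show that for almost all $f$ there is no other source, all the way up to capacity.

### A. Preliminaries

Throughout, $2\le k\le n\le q$, and $\boldsymbol\alpha\in\mathbb F_q^n$ has distinct entries. Let $\mathcal P_k$ be the space of polynomials over $\mathbb F_q$ of degree less than $k$. Functions act on words entrywise. We write $\mathbf c_f=f(\boldsymbol\alpha)$ and $\mathrm{RS}_{n,k}(\boldsymbol\alpha)=\{\mathbf c_f:f\in\mathcal P_k\}$.

An *alignment* of two words is a set of pairs of positions that is strictly increasing in both coordinates. Words of lengths $a$ and $b$ have $\binom{a+b}{a}$ alignments. An alignment is *valid* if paired symbols are equal, and $\mathrm{LCS}(\mathbf x,\mathbf y)$ is the largest size of a valid alignment. The edit distance is
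$$d_{\rm ed}(\mathbf x,\mathbf y)=|\mathbf x|+|\mathbf y|-2\,\mathrm{LCS}(\mathbf x,\mathbf y).$$
A code corrects $t$ insdels exactly when its minimum edit distance exceeds $2t$.

**Definition I.1.** An *affine map* is a map $\sigma(x)=ax+b$ with $a\neq0$. We set
$$\Delta(\sigma)=n-\mathrm{LCS}(\boldsymbol\alpha,\sigma(\boldsymbol\alpha)),\qquad \Delta=\min_{\sigma\ne\mathrm{id}}\Delta(\sigma).$$

The nonconstant codewords of $\mathrm{RS}_{n,2}(\boldsymbol\alpha)$ are the words $\sigma(\boldsymbol\alpha)$, and a constant codeword has LCS at most $1$ with any other codeword. Thus $2\Delta$ is the edit distance of $\mathrm{RS}_{n,2}(\boldsymbol\alpha)$. Applying $f$ to a common subsequence gives
$$\mathrm{LCS}(\mathbf c_f,\mathbf c_{f\circ\sigma})\ge n-\Delta(\sigma).\tag{1}$$

We often use the following *forest bound*. Let $F$ be a random function whose values are uniform in $\mathbb F_q$ and $k$-wise independent, such as a uniform $f\in\mathcal P_k$. Fix a forest with $s\le k/2$ edges on the domain of $F$. Then $F$ takes equal values at the two ends of every edge with probability $q^{-s}$.

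### B. Our Results

The first two results hold for every field and every evaluation vector.

- **Adversarial insdels** (Theorem II.4). Let $r=\lfloor 3n/\log_2q\rfloor$ and $k\ge5r+2$. For all but a $2^{-n}$ fraction of the codewords, half the edit distance to the nearest other codeword is within $5r+1$ of $\min\{\Delta,n-k\}$.

- **Random insdels** (Theorem III.3). Fix a Davey–MacKay channel, the number $M$ of received sequences, and a positive rate below the large-alphabet capacity. A uniformly random codeword is among the $L$ codewords nearest to the output except with probability $Ce^{-c\min\{\Delta+L,n\}}$. Every unique decoder errs with probability at least $P_{\rm d}^{M\Delta}/4$, where $P_{\rm d}$ is the deletion probability.

- **An algorithm** (Theorem IV.1). The same upper bound is attained in polynomial time if the evaluation points lie in a subfield over which $\mathbb F_q$ has degree at least $Cn$.

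Unlike the guarantees of [1], ours concern almost all codewords rather than all of them. For unique decoding above rate $1/2$ this is unavoidable (Remark III.4). We do not obtain an efficient decoder over small fields.

## II. Adversarial Insdels on Typical Codewords

For $2\le k\le N-2$, an RS code of length $N$ and dimension $k$ determines its evaluation vector up to an affine map; see [17], [18]. We need a robust form of this fact, for two codes that are only nearly equal. (The opposite extreme, in which two RS codes share only the constants, is studied in [19].)

We begin with a standard fact on rational interpolation (cf. [20]), and include its proof. Fix $\boldsymbol\alpha\in\mathbb F_q^N$ with distinct entries and put $\mathcal A=\mathrm{RS}_{N,k}(\boldsymbol\alpha)$. Products and powers of vectors are taken entrywise. An *interpolant* of $\mathbf z\in\mathbb F_q^N$ is a pair of polynomials $(u,v)$ with $u(\alpha_i)=z_iv(\alpha_i)$ for all $i$. Its degree is $\max\{\deg u,\deg v\}$. Let $\mu(\mathbf z)$ be the least degree of a nonzero interpolant.

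**Lemma II.1.** *Let $d<\min\{k,N-k\}$. If $\dim\{\mathbf a\in\mathcal A:\mathbf z\mathbf a\in\mathcal A\}\ge k-d$, then $\mu(\mathbf z)\le d$.*

*Proof.* Let $V_t$ be the space of interpolants of degree less than $t$, and write $\mu=\mu(\mathbf z)$. The hypothesis says that $\dim V_k\ge k-d>0$, so $\mu<k$. Since $\dim V_t\ge2t-N$, we also have $\mu\le N/2$.

Let $(u,v)$ be an interpolant of degree $\mu$, and let $\mu\le t\le N-\mu$. For $(u',v')\in V_t$, the polynomial $uv'-u'v$ has $N$ roots and degree less than $N$, so it is zero. Hence all elements of $V_t$ are polynomial multiples of one coprime pair. The nonzero ones have degrees in $[\mu,t-1]$, and therefore $\dim V_t\le t-\mu$.

If $k\le N-\mu$, this gives $k-d\le k-\mu$, as required. Otherwise we use $\dim V_{t+1}\le\dim V_t+2$ to get
$$\dim V_k\le (N-2\mu)+2(k-N+\mu)=2k-N<k-d,$$
a contradiction. ∎

**Proposition II.2 (Affine rigidity).** *Let each of $\boldsymbol\alpha,\boldsymbol\beta\in\mathbb F_q^N$ have distinct entries, and let $r\ge0$ be an integer with $5r+2\le\min\{k,N-k\}$. If*
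$$\dim\big(\mathrm{RS}_{N,k}(\boldsymbol\alpha)\cap\mathrm{RS}_{N,k}(\boldsymbol\beta)\big)\ge k-r,$$
*then some affine map $\sigma$ satisfies $\beta_i=\sigma(\alpha_i)$ for all but at most $2r$ indices $i$.*

*Proof.* Call the two codes $\mathcal A$ and $\mathcal B$, and let $1\le j\le2r+1$. The vectors $\mathbf b=g(\boldsymbol\beta)$ with $\deg g<k-j$ form a space of dimension $k-j$, and both $\mathbf b$ and $\boldsymbol\beta^j\mathbf b$ lie in $\mathcal B$. Requiring both to lie in $\mathcal A$ as well imposes at most $2r$ linear conditions. Since $j+2r<5r+2$, Lemma II.1 gives
$$\mu(\boldsymbol\beta^j)\le j+2r\qquad(1\le j\le 2r+1).\tag{2}$$

Write a minimal interpolant of $\boldsymbol\beta$ as $(Pu,Pv)$ with $u,v$ coprime, and let $\delta$ be the degree of $(u,v)$. By (2), $\deg P+\delta\le2r+1$. Put $E=\{i:P(\alpha_i)=0\}$. For $i\notin E$, coprimality gives $v(\alpha_i)\ne0$, and so $\beta_i=u(\alpha_i)/v(\alpha_i)$. There are at least two such indices and the $\beta_i$ are distinct. Hence $\delta\ge1$ and $|E|\le2r$.

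Suppose that $\delta\ge2$, and let $j$ be the least integer with $j(\delta-1)>2r$. Then $1\le j\le2r+1$ and $j(\delta-1)\le2r+\delta-1$. The pair $(Pu^j,Pv^j)$ is an interpolant of $\boldsymbol\beta^j$, and its degree is
$$\deg P+j\delta\le j+4r\le6r+1.$$
Let $(u',v')$ be a minimal interpolant of $\boldsymbol\beta^j$. By (2), its degree is at most $4r+1$. The polynomial $P(u^jv'-v^ju')$ has $N$ roots and degree at most $10r+2<N$, so it is zero. Thus $(u',v')$ is a polynomial multiple of the coprime pair $(u^j,v^j)$. Now (2) yields $j\delta\le j+2r$, contrary to the choice of $j$. Therefore $\delta=1$.

Suppose finally that $v$ is not constant. Then $u/v=b+a/(x-x_0)$ with $a\ne0$. The restriction of $\mathcal A+\mathcal B$ to the indices outside $E$ is spanned by the evaluations of $(x-x_0)^t$ for $|t|<k$. Its dimension is $\min\{2k-1,N-|E|\}$, which exceeds $k+r$. This contradicts $\dim(\mathcal A+\mathcal B)\le k+r$. Hence $\sigma=u/v$ is affine. ∎

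**Corollary II.3.** *Let $k\ge5r+2$. Fix $N\ge k+5r+2$ pairs $(x_i,x_i')\in\mathbb F_q^2$, with the $x_i$ distinct and the $x'_i$ distinct. For a uniform $f\in\mathcal P_k$, the following holds except with probability $q^{-r-1}$. If $g\in\mathcal P_k$ satisfies $g(x_i')=f(x_i)$ for all $i$, then $g=f\circ\sigma$ for an affine map $\sigma$ with $\sigma(x_i')=x_i$ for all but at most $2r$ indices.*

*Proof.* The vector $f(\mathbf x)$ is uniform in $\mathrm{RS}_{N,k}(\mathbf x)$. If the intersection of this code with $\mathrm{RS}_{N,k}(\mathbf x')$ has dimension less than $k-r$, then $g$ exists with probability at most $q^{-r-1}$. Otherwise Proposition II.2 provides $\sigma$. The polynomials $g$ and $f\circ\sigma$ then agree on at least $N-2r\ge k$ points, so they are equal. ∎

**Theorem II.4.** *Let $r=\lfloor3n/\log_2q\rfloor$ and $k\ge5r+2$. For every $\boldsymbol\alpha$, all but a $2^{-n}$ fraction of the polynomials $f\in\mathcal P_k$ satisfy*
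$$\min\{\Delta-2r,\;n-k-5r-1\}\ \le\ \tfrac12\min_{g\in\mathcal P_k\setminus\{f\}}d_{\rm ed}(\mathbf c_f,\mathbf c_g)\ \le\ \min\{\Delta,\;n-k+1\}.$$

*Proof.* For each alignment with at least $k+5r+2$ pairs $(i,j)$, apply Corollary II.3 to the pairs $(\alpha_i,\alpha_j)$ and discard the exceptional $f$. Let $f$ be a remaining polynomial, and let $g\ne f$ have $N=\mathrm{LCS}(\mathbf c_f,\mathbf c_g)\ge k+5r+2$. Then $g=f\circ\sigma$ with $\sigma\neq\mathrm{id}$, and
$$N-2r\le\mathrm{LCS}(\boldsymbol\alpha,\sigma(\boldsymbol\alpha))\le n-\Delta.$$
This proves the lower bound.

For the upper bound, some $g\ne f$ agrees with $f$ on $k-1$ evaluation points. Also, if $\sigma\neq\mathrm{id}$ attains $\Delta$, then (1) applies with $g=f\circ\sigma$ unless $f\circ\sigma=f$. The map $\sigma$ permutes $\mathbb F_q$ with at most one fixed point, so the edges $\{x,\sigma(x)\}$ contain a forest with $\lfloor q/2\rfloor\ge r+1$ edges. By the forest bound, $f\circ\sigma=f$ has probability at most $q^{-r-1}$.

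The total discarded fraction is at most $\big(\binom{2n}{n}+1\big)q^{-r-1}\le4^n8^{-n}$. ∎

**Corollary II.5.** *If moreover $\Delta\ge n-k$, then removing at most a $2^{-n}$ fraction of the codewords of $\mathrm{RS}_{n,k}(\boldsymbol\alpha)$ leaves a code that corrects $n-k-5r-2$ insdels, whenever this number is nonnegative.*

At constant rate and for large $n$, both hypotheses hold for the explicit evaluation vectors of [8], where $q=O(n^3)$ and $\Delta=n-2$. They also hold for the explicit orderings of square fields in [10], where $q=n$ and $\Delta=n-O(\sqrt n)$. When $q>8^n$ we have $r=0$, and the corollary is within two errors of the Singleton bound $n-k$.

**Remark II.6.** A loss of order $n/\log q$ is necessary. Let $q\ge8$ and $u=\min\{t,n-t,\lfloor n/4\rfloor\}$. By Markov's inequality, all but a $2/q$ fraction of the codewords contain $u$ disjoint pairs of adjacent unequal symbols. Deleting one symbol from each pair, together with $t-u$ fixed other symbols, produces $2^u$ distinct words. So if half of the codewords form a code that corrects $t$ deletions, then $q^k2^u/4\le q^{n-t}$. Equivalently, $t\le n-k-(u-2)/\log_2q$.

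## III. Probabilistic Channels

The Davey–MacKay channel without substitutions has insertion, deletion and transmission probabilities $P_{\rm i}+P_{\rm d}+P_{\rm t}=1$, where we assume $P_{\rm t}>0$. Each input position independently produces one *slot* of the output. The slot begins with $B$ independent uniform symbols, where $\Pr[B=b]=(1-P_{\rm i})P_{\rm i}^b$. With probability $\pi=P_{\rm t}/(P_{\rm t}+P_{\rm d})$, the input symbol *survives* and ends the slot. A slot is empty with probability $P_{\rm d}$. The deletion channel is the case $P_{\rm i}=0$.

We choose $f\in\mathcal P_k$ uniformly and send $\mathbf c_f$ through the channel $M$ times independently, obtaining the *reads* $\mathbf y^{(1)},\dots,\mathbf y^{(M)}$. Put $\pi_M=1-(1-\pi)^M$. For a fixed $\varepsilon>0$, we assume that
$$\varepsilon n\le k\le(\pi_M-\varepsilon)n.\tag{3}$$

No code can exceed rate $\pi_M$. Indeed, suppose that the decoder is told the pattern of insertions and deletions, and that $s$ positions survive in at least one read. A list of size $L$ then contains a uniform one of $q^k$ messages with probability at most $Lq^{s-k}$, and $s$ is concentrated around $\pi_Mn$. We call $\pi_M$ the *large-alphabet capacity*.

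The positive constants $c,C,C_0,C_1,C_2$ depend only on $P_{\rm i},P_{\rm d},M$ and $\varepsilon$, and the values of $c$ and $C$ may change from line to line. By increasing $C$, we may assume that $n$ is large.

It is convenient to separate the pattern from the symbol values. Let $\mathbf w^{(h)}$ be the $h$-th read with every symbol replaced by a *label*. A surviving symbol $f(\alpha_m)$ has label $\alpha_m$, and each inserted symbol has a new label outside $\mathbb F_q$. The entries of $\mathbf w^{(h)}$ are distinct. Define $F=f$ on $\mathbb F_q$, and let $F$ send each new label to the corresponding inserted symbol. Then $\mathbf y^{(h)}=F(\mathbf w^{(h)})$. Conditioned on the label words, the values of $F$ are uniform and $k$-wise independent.

Let $T_h$ be the number of survivors in read $h$, and let $U$ be the set of evaluation points that survive in some read. By Chernoff bounds, except with probability $Ce^{-cn}$,
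$$|U|\ge k+\varepsilon n/2\qquad\text{and}\qquad\sum_h|\mathbf w^{(h)}|\le C_0n.\tag{4}$$

The *cost* of $g\in\mathcal P_k$ is $\sum_hd_{\rm ed}(\mathbf c_g,\mathbf y^{(h)})$. A *rival* is a polynomial $g\ne f$ whose cost is at most that of $f$. Every rival satisfies
$$\sum_h\mathrm{LCS}(\mathbf c_g,\mathbf y^{(h)})\ge\sum_hT_h.\tag{5}$$

### A. Rivals Are Affine Substitutions

Let $\Sigma$ be the set of affine maps $\sigma\ne\mathrm{id}$ that send at least two evaluation points to evaluation points. Then $|\Sigma|\le n^4$.

**Proposition III.1.** *Assume (3). Except with probability $Ce^{-cn}$, every rival equals $f\circ\sigma$ for some $\sigma\in\Sigma$.*

*Proof.* Condition on label words that satisfy (4), and let $r=\lfloor\varepsilon n/20\rfloor$. Then $k\ge5r+2$ and $|U|\ge k+7r+2$.

Fix an $M$-tuple of alignments, one between each read and a word of length $n$, of total size at least $\sum_hT_h$. Let $S$ be the set of labels that the tuple uses. It uses exactly $|S\setminus U|$ inserted symbols, and it misses at least $|U\setminus S|$ of the $\sum_hT_h$ survivors. Hence $|S\setminus U|\ge|U\setminus S|$, that is, $|S|\ge|U|$.

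For each $z\in S$, fix a position $i(z)\in[n]$ with which $z$ is aligned. If the tuple is valid for $\mathbf c_g$, then
$$g(\alpha_{i(z)})=F(z)\qquad\text{for all }z\in S.\tag{6}$$
Let $S'\subseteq S$ contain one label from each nonempty fiber of the map $z\mapsto i(z)$. There are three cases.

1. Suppose that $|S\setminus S'|>r$. Join each label in $S\setminus S'$ to its representative in $S'$. By the forest bound, (6) has a solution $g$ with probability at most $q^{-r-1}$.
2. Suppose that $|S\setminus S'|\le r$ and that $S'$ contains $r+1$ inserted labels. At least $k$ other labels of $S'$ remain, and their values determine $g$. The $r+1$ inserted symbols are uniform and independent of these values. So (6) again has a solution with probability at most $q^{-r-1}$.
3. Otherwise $|S'\cap U|\ge k+5r+2$. Apply Corollary II.3 to the pairs $(z,\alpha_{i(z)})$ with $z\in S'\cap U$. Except with probability $q^{-r-1}$, every solution $g\neq f$ of (6) is $f\circ\sigma$ for some $\sigma\in\Sigma$.

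By (5), every rival has a valid tuple of this kind. There are at most $2^{(M+C_0)n}$ tuples, and $q^{-r-1}\le n^{-\varepsilon n/20}$. A union bound completes the proof. ∎

### B. Rejecting One Affine Substitution

We next bound the probability that a given $f\circ\sigma$ is a rival. The difficulty is that $q$ may equal $n$, so symbols often coincide by accident, while $\Delta(\sigma)$ may grow arbitrarily slowly. The bound therefore cannot lose any factor that grows with $n$.

**Proposition III.2.** *Assume (3). Let $\sigma\ne\mathrm{id}$ be affine, and put $D=\Delta(\sigma)$. Let $\mathbf y$ be a single read, and let $T$ be its number of survivors. Then*
$$\Pr[\mathrm{LCS}(\mathbf c_{f\circ\sigma},\mathbf y)\ge T]\le Ce^{-cD}.$$

*Proof.* Let $\mathbf w$ be the label word of $\mathbf y$, and put $\boldsymbol\beta=\sigma(\boldsymbol\alpha)$. On the event in question, there is an alignment with exactly $T$ pairs $(j,i)$, each satisfying $F(w_j)=F(\beta_i)$. Call a pair *true* if $w_j=\beta_i$, and *accidental* otherwise. Let $(j_1,i_1),\dots,(j_a,i_a)$ be the accidental pairs in increasing order. Every true pair uses a survivor, so
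$$\text{exactly }a\text{ survivors belong to no true pair.}\tag{7}$$

*Step 1: $a$ is large.* We use an argument familiar from monotonicity testing (cf. [21]). An *obstacle* is either one entry of $\boldsymbol\alpha$ that is absent from $\boldsymbol\beta$, or two entries that occur in $\boldsymbol\alpha$ and $\boldsymbol\beta$ in opposite orders. Fix a maximal family of disjoint obstacles. Removing its entries from $\boldsymbol\alpha$ leaves a subsequence of $\boldsymbol\beta$, so the family has at least $D/2$ members.

Each member survives entirely with probability at least $\pi^2$, independently of the others. If it does, one of its entries belongs to no true pair. By (7) and Chernoff's bound, outside an event of probability $e^{-\pi^2D/16}$, every alignment as above has
$$a\ge\pi^2D/4.\tag{8}$$

*Step 2: few sequences $\mathbf j$ fit a given sequence $\mathbf i$.* Fix a longest common subsequence of $\boldsymbol\alpha$ and $\boldsymbol\beta$, and call its entries *regular*. Each of the two words has $D$ irregular entries. Let $m_s$ be the slot that contains $w_{j_s}$, so that $m_1\le\dots\le m_a$.

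Let $G=G(\mathbf i,\mathbf m)$ be the set of regular entries $\alpha_m=\beta_i$ such that, for some $s$, exactly one of the inequalities $m<m_s$ and $i<i_s$ holds. No element of $G$ belongs to a true pair $(j,i)$. Indeed, a survivor ends its slot, so for such a pair the conditions $m<m_s$, $j<j_s$ and $i<i_s$ are equivalent. By (7), at most $a$ elements of $G$ survive.

For a fixed increasing $\mathbf i\in[n]^a$, let $Z_{\mathbf i}$ be the number of increasing sequences $\mathbf j$ for which at most $a$ elements of $G$ survive. This number depends only on the channel pattern. We claim that
$$\mathbb E[Z_{\mathbf i}]\le C_1^{a+D}.\tag{9}$$

Let $x_s$ count the entries of $\boldsymbol\alpha$ before position $m_s$ that are irregular or belong to $G$. Let $x'_s$ count such entries of $\boldsymbol\beta$ before position $i_s$. A regular entry outside $G$ precedes position $m_s$ in $\boldsymbol\alpha$ exactly when it precedes position $i_s$ in $\boldsymbol\beta$. Hence
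$$m_s-i_s=x_s-x_s'.$$
If $|G|=t$, then $(x_s)$ and $(x_s')$ are nondecreasing sequences in $\{0,\dots,t+D\}$. So at most $\binom{t+D+a}{a}^2$ sequences $\mathbf m$ have $|G|=t$.

Fix one such $\mathbf m$, and let $X$ be the number of survivors in $G$. Then
$$\Pr[X\le a]\le2^a\,\mathbb E[2^{-X}]=2^a(1-\pi/2)^t.$$
Let $\Lambda$ be the total length of the at most $a$ distinct slots listed in $\mathbf m$. At most $\binom\Lambda a$ sequences $\mathbf j$ correspond to $\mathbf m$.

Choose a constant $\lambda>0$ so small that $K=\mathbb E[e^{2\lambda(B+1)}]$ is finite and $\theta=e^{2\lambda}\sqrt{1-\pi/2}<1$. We have $\binom xa\le\lambda^{-a}e^{\lambda x}$ for all integers $x\geq 0$, and thus $\mathbb E\big[\binom\Lambda a^2\big]\le\lambda^{-2a}K^a$. The Cauchy–Schwarz inequality now gives
$$\begin{aligned}
\mathbb E[Z_{\mathbf i}]&\le\sum_{t\ge0}\binom{t+D+a}{a}^2\,2^{a/2}(1-\pi/2)^{t/2}\,\lambda^{-a}K^{a/2}\\
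&\le\lambda^{-3a}(2K)^{a/2}e^{2\lambda(a+D)}\sum_{t\ge0}\theta^t .
\end{aligned}$$
This proves (9).

*Step 3: the accidental equalities are unlikely.* Fix the pattern and increasing sequences $\mathbf i,\mathbf j$ with $w_{j_s}\ne\beta_{i_s}$ for all $s$. Let $b$ be the number of $s$ for which $\beta_{i_s}$ is regular. The arcs $w_{j_s}\to\beta_{i_s}$ form disjoint paths and cycles, with no loops.

Regular entries that occur in both $\mathbf w$ and $\boldsymbol\beta$ do so in the same order. A cycle of regular entries would therefore be an increasing permutation of a finite ordered set with no fixed point, which is impossible (the same observation is used in [10]). So we can remove from each cycle one arc whose head is irregular. This leaves a forest with at least $\max\{b,a/2\}$ edges. By the forest bound, all $a$ equalities $F(w_{j_s})=F(\beta_{i_s})$ hold with probability at most
$$q^{-\max\{b,a/2\}}+q^{-\lfloor k/2\rfloor}.$$

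At most $2^D\binom nb$ sequences $\mathbf i$ have a given value of $b$. Moreover,
$$\binom nb q^{-\max\{b,a/2\}}\le4^aa^{-a/4}.$$
To see this, recall that $a\le n\le q$. For $b\le a/4$, the left side is at most $q^{-a/4}\le a^{-a/4}$. For $b>a/4$, it is at most $1/b!\le(e/b)^b\le e^a(a/4)^{-a/4}$.

We now sum over the $a+1\le 2^a$ values of $b$, and use (8) and (9). The probability in the proposition is at most
$$e^{-\pi^2D/16}+\sum_{\pi^2D/4\le a\le n}C_1^{a+D}\Big(2^D8^aa^{-a/4}+2^nq^{-\lfloor k/2\rfloor}\Big).$$
Since $D\le4a/\pi^2$, the first part of each summand is at most $C_2^aa^{-a/4}\le Ce^{-a}$. The second parts add up to at most $2^{O(n)}n^{-\lfloor\varepsilon n/2\rfloor}\le Ce^{-n}$. The total is at most $Ce^{-cD}$. ∎

### C. The Error Probability

**Theorem III.3.** *Fix the channel, $M\ge1$ and $\varepsilon>0$. There are constants $c,C>0$ such that the following holds for every code $\mathrm{RS}_{n,k}(\boldsymbol\alpha)$ satisfying (3), when a uniformly random codeword is sent $M$ times.*

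1. *For every $L\ge1$, the decoder that returns $L$ polynomials of least cost, breaking ties arbitrarily, misses $f$ with probability at most $Ce^{-c\min\{\Delta+L,\,n\}}$.*
2. *Every decoder that returns a single polynomial errs with probability at least $P_{\rm d}^{M\Delta}/4$.*

*In particular, if $P_{\rm d}>0$, a sequence of such codes can be uniquely decoded with vanishing average error probability if and only if the edit distance of $\mathrm{RS}_{n,2}(\boldsymbol\alpha)$ tends to infinity.*

*Proof.* Let $N(D)$ be the number of $\sigma\in\Sigma$ with $\Delta(\sigma)\le D$. We first show that
$$N(D)<6D\qquad\text{for }1\le D<n/8.\tag{10}$$
Each such $\sigma$ gives a valid alignment of $\boldsymbol\alpha$ and $\sigma(\boldsymbol\alpha)$ with $n-D$ pairs $(m,i)$. These pairs satisfy $|m-i|\le D$, and there are at most $3Dn$ pairs with this property. Two pairs determine $\sigma$, so the alignments of different maps share at most one pair. Thus $6D$ maps would cover at least
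$$6D(n-D)-\binom{6D}2\ge6D(n-4D)>3Dn$$
pairs, which is impossible. This proves (10). Since $|\Sigma|\le n^4$, it follows that $N(D)\le(8D)^4$ for all $D\ge1$.

If the decoder in part 1 misses $f$, then there are at least $L$ rivals. Outside the exceptional event of Proposition III.1, they come from $L$ distinct maps in $\Sigma$. Let $D$ be the largest value of $\Delta(\sigma)$ among these maps. Then $D\ge\Delta$, and (10) gives $D\ge\min\{L/6,n/8\}$. Hence
$$D\ge D_0:=\min\{\Delta+L,n\}/8.$$
By (5), a rival $f\circ\sigma$ satisfies $\mathrm{LCS}(\mathbf c_{f\circ\sigma},\mathbf y^{(h)})\ge T_h$ for some $h$. By Proposition III.2, the probability of having at least $L$ rivals is therefore at most
$$Ce^{-cn}+M\sum_{D\ge D_0}(8D)^4\,Ce^{-cD}.$$
This proves part 1.

For part 2, let $\sigma\neq\mathrm{id}$ attain $\Delta$. By (1), $\mathbf c_f$ and $\mathbf c_{f\circ\sigma}$ have a common subsequence $\mathbf x$ of length $n-\Delta$. For either input, the $\Delta$ slots outside $\mathbf x$ are empty in all reads with probability $P_{\rm d}^{M\Delta}$. In that case the output is distributed as $M$ reads of $\mathbf x$. So if $f\ne f\circ\sigma$, the error probabilities on these two inputs add up to at least $P_{\rm d}^{M\Delta}$.

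The map $f\mapsto f\circ\sigma$ is a linear bijection of $\mathcal P_k$ that moves the polynomial $x$. It therefore fixes at most half of $\mathcal P_k$, and averaging over $f$ gives the claim. ∎

For example, an arithmetic or geometric progression of evaluation points has $\Delta=1$. When $P_{\rm d}>0$, such a code cannot be uniquely decoded with vanishing error. Nevertheless, under (3), lists of size $O(\log(2/\eta))$ bring the error below any fixed $\eta$ for large $n$. A random ordering of $\mathbb F_q$ has $\Delta=\Omega(n)$ with high probability [9], and then unique decoding fails with exponentially small probability.

**Remark III.4.** The average over messages cannot be replaced by a maximum. For $k>n/2$, two distinct codewords share a subsequence of length $n-1$ [4]. The argument for part 2 shows that every unique decoder errs on one of them with probability at least $P_{\rm d}^M/2$.

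**Remark III.5.** The proof of part 1 uses only that the slot patterns are independent and identically distributed, that $\pi>0$, that inserted symbols are uniform, and that $B$ has an exponential tail. It does not need $B$ to be independent of survival. It therefore also covers insertion bursts of bounded length, as in [1].

## IV. Efficient Decoding over Large Extension Fields

Suppose now that $q=q_0^\nu$ and $\boldsymbol\alpha\in\mathbb F_{q_0}^n$. Equivalently, the code is the $\nu$-fold interleaving of an arbitrary RS code over $\mathbb F_{q_0}$. We combine two known ideas to produce a short list that contains $f$. As in the Metzner–Kapturowski decoder [22], linear algebra over $\mathbb F_{q_0}$ identifies the spurious symbols. As in the Sidelnikov–Shestakov attack [18], ratios of interpolation coefficients then reveal the evaluation points. The bound on rivals from Section III lets us choose from the list.

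**Algorithm 1: Decode**

*Input:* the reads $\mathbf y^{(1)},\dots,\mathbf y^{(M)}$ and a list size $L$.

1. Compute the $\mathbb F_{q_0}$-linear relations among the distinct received symbols. Choose $k+2$ distinct symbols $s_1,\dots,s_k,s,s'$, each of which has a nonzero coefficient in some relation.
2. Write $s=\sum_ja_js_j$ and $s'=\sum_ja_j's_j$ over $\mathbb F_{q_0}$. Declare failure unless the symbols in Step 1 exist, these expressions exist and are unique, and all their coefficients are nonzero.
3. For each triple $(u,u',z_1)$ of distinct evaluation points, solve
$$\frac{a_j}{a_j'}=\kappa\,\frac{u'-z_j}{u-z_j}\qquad(j=1,\dots,k)\tag{11}$$
first for $\kappa$ and then for $z_2,\dots,z_k$. If the $z_j$ exist and are distinct, record the polynomial $g\in\mathcal P_k$ with $g(z_j)=s_j$ for all $j$.
4. Return $L$ distinct recorded polynomials of least cost, or all of them if there are fewer than $L$.

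**Theorem IV.1.** *In the setting of Theorem III.3, suppose that $\boldsymbol\alpha\in\mathbb F_{q_0}^n$ and $q=q_0^\nu$ with $\nu\ge(C_0+1)n$, where $C_0$ is the constant in (4). Algorithm 1 runs in time polynomial in $n$, $\log q$ and the total length of the reads. It misses $f$ with probability at most $Ce^{-c\min\{\Delta+L,\,n\}}$.*

*Proof.* The algorithm performs linear algebra, at most $n^3$ interpolations, and at most $Mn^3$ edit-distance computations. This gives the running time.

Condition on label words that satisfy (4), and let $\Omega$ be the set of labels that occur in them. Call $\boldsymbol\xi\in\mathbb F_{q_0}^\Omega$ a *check* if it is supported on $U$ and $\sum_{z\in U}\xi_zz^t=0$ for $0\le t<k$. Every check satisfies $\sum_z\xi_zF(z)=0$. For any other $\boldsymbol\xi$, this sum is a nonzero linear form in the coefficients of $f$ and the inserted symbols, so it vanishes with probability $1/q$. Hence, except with probability $q_0^{C_0n-\nu}\le2^{-n}$, the checks are the only relations. Assume that this is the case.

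The checks form the dual of an RS code of dimension $k$ on $U$. A nonzero check has weight at least $k+1\ge3$, and any $k+1$ elements of $U$ form the support of a check. It follows that $F$ is injective on $\Omega$, that the symbols eligible in Step 1 are exactly those of $f(U)$, and that any $k$ of them are linearly independent over $\mathbb F_{q_0}$.

Since $|U|\ge k+2$, Step 1 succeeds. We have $s_j=f(z_j)$, $s=f(u)$ and $s'=f(u')$ for distinct points $z_1,\dots,z_k,u,u'\in U$. Put $Q(x)=\prod_j(x-z_j)$. Lagrange interpolation gives
$$a_j=\frac{Q(u)}{(u-z_j)Q'(z_j)},\qquad a_j'=\frac{Q(u')}{(u'-z_j)Q'(z_j)}.$$
Thus Step 2 succeeds, and (11) holds with $\kappa=Q(u)/Q(u')\ne0$. The map $z\mapsto\kappa(u'-z)/(u-z)$ is injective, so the correct triple in Step 3 recovers all the $z_j$ and records $f$.

Step 4 can then discard $f$ only if there are at least $L$ rivals. The probability of this event was bounded in the proof of Theorem III.3. ∎

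## References

[1] A. Banerjee, R. Con, A. Wachter-Zeh, and E. Yaakobi, "Decoding insertions/deletions via list recovery," in *Proc. ISIT*, 2025.

[2] M. C. Davey and D. J. C. MacKay, "Reliable communication over channels with insertions, deletions, and substitutions," *IEEE Trans. Inf. Theory*, vol. 47, no. 2, 2001.

[3] B. Haeupler and A. Shahrasbi, "Synchronization strings: Codes for insertions and deletions approaching the Singleton bound," *J. ACM*, vol. 68, no. 5, 2021.

[4] K. A. S. Abdel-Ghaffar, H. C. Ferreira, and L. Cheng, "On linear and cyclic codes for correcting deletions," in *Proc. ISIT*, 2007.

[5] K. Cheng, V. Guruswami, B. Haeupler, and X. Li, "Efficient linear and affine codes for correcting insertions/deletions," *SIAM J. Discrete Math.*, vol. 37, no. 2, 2023.

[6] R. Con, A. Shpilka, and I. Tamo, "Reed Solomon codes against adversarial insertions and deletions," *IEEE Trans. Inf. Theory*, vol. 69, no. 5, 2023; corrections, vol. 71, no. 4, 2025.

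[7] R. Con, Z. Guo, R. Li, and Z. Zhang, "Random Reed–Solomon codes achieve the half-Singleton bound for insertions and deletions over linear-sized alphabets," in *Proc. ICALP*, 2025.

[8] R. Con, A. Shpilka, and I. Tamo, "Optimal two-dimensional Reed–Solomon codes correcting insertions and deletions," *IEEE Trans. Inf. Theory*, vol. 70, no. 7, 2024.

[9] P. Beelen, R. Con, A. Gruica, M. Montanucci, and E. Yaakobi, "Reed–Solomon codes against insertions and deletions: Full-length and rate-1/2 codes," in *Proc. ISIT*, 2025.

[10] H. Liu, C. Tang, and Z. Zhou, "The insertion-deletion distance of linear codes under random coordinate permutations," arXiv:2611.32240, 2026.

[11] B. Fan, M. Kuijper, and J. Zhu, "Insdel Reed–Solomon decoding algorithms up to the half-Singleton bound," arXiv:2610.15413, 2026.

[12] N. Verma, C. Hollanti, and R. Tajeddine, "A generalized half-Singleton bound for list decoding of insertion/deletion errors," arXiv:2610.23270, 2026.

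[13] Y. Li, R. Gabrys, and F. Farnoud, "Linear list decodable edit-correcting codes with rate approaching 1," in *Proc. ISIT*, 2026.

[14] Y. Li, "List decoding Reed–Solomon codes from $k+1$ surviving symbols," arXiv:2612.44944.

[15] J. Brakensiek, Y. Chen, A. Putterman, Z. Zhang, and K. Z. Zheng, "Algorithmic list decoding of Reed–Solomon codes up to capacity," arXiv:2609.08005, 2026.

[16] F. G. Jeronimo, "Algorithmic list decoding at capacity and optimal proximity gaps for Reed–Solomon codes," arXiv:2609.05870, 2026.

[17] A. Dür, "The automorphism groups of Reed–Solomon codes," *J. Combin. Theory Ser. A*, vol. 44, 1987.

[18] V. M. Sidelnikov and S. O. Shestakov, "On insecurity of cryptosystems based on generalized Reed–Solomon codes," *Discrete Math. Appl.*, vol. 2, no. 4, 1992.

[19] R. Con, A. Gruica, M. Montanucci, and F. Zullo, "Sunflowers of Reed–Solomon codes," arXiv:2609.33512, 2026.

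[20] A. C. Antoulas and B. D. O. Anderson, "On the scalar rational interpolation problem," *IMA J. Math. Control Inform.*, vol. 3, 1986.

[21] F. Ergün, S. Kannan, R. Kumar, R. Rubinfeld, and M. Viswanathan, "Spot-checkers," *J. Comput. Syst. Sci.*, vol. 60, no. 3, 2000.

[22] J. J. Metzner and E. J. Kapturowski, "A general decoding technique applicable to replicated file disagreement location and concatenated code decoding," *IEEE Trans. Inf. Theory*, vol. 36, no. 4, 1990.
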